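# Graph Convolutional Networks Generalize at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning theory explains the advantage of graph convolutional networks (GCNs) over multilayer perceptrons (MLPs) through the suppression of noise memorization. For a two-layer GCN with ReLU$^q$ activation on a dense stochastic block model, Huang et al. proved small test loss when $n\cdot\mathrm{SNR}^qD^{(q-2)/2}=\tilde\Omega(1)$. Here $n$ is the number of training nodes, $D$ the expected degree and SNR the signal-to-noise ratio. This paper removes that condition. For the same data model, network, algorithm and test distribution, with parameters polynomial in $n$, gradient descent reaches small training and test loss at every SNR, including zero. When the dimension is at least $n$, the test error is at most $e^{-\Omega(D)}$, which at zero signal is optimal up to the constant in the exponent. The required dimension falls from at least $m^2n^4$, for width $m$, to $O((n/D)^2\log n)$. We also show that the earlier condition is, up to logarithms, the exact threshold for learning the signal and for transferring to an independent graph.

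## 1 Introduction

Graph neural networks are a standard tool for node classification. A GCN [1] differs from an MLP in that it averages each node's features with those of its neighbors. Averaging reduces noise, and this is known to improve separability [2].

Huang, Cao, Wang, Cao and Suzuki [3] turned this effect into a guarantee for gradient descent. In a signal-noise model, a two-layer network without a graph generalizes when $n\cdot\mathrm{SNR}^q$ is large and fails when it is small [4]. The main theorem of [3] shows that graph convolution relaxes the requirement by the factor $D^{(q-2)/2}$. Its proof keeps noise memorization small throughout training, so it leaves the following question open:

*Does a GCN still generalize when gradient descent memorizes the noise instead of learning the signal?*

It does. A new node is attached to the training graph, so its aggregated feature contains the noise vectors of its training neighbors. A network that has memorized those vectors can read the neighbors' labels from them. The difficulty is that the superlinear dynamics could concentrate each neuron on a few training nodes. We prove that this does not happen. The contributions are as follows.

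- **Generalization without an SNR condition.** We prove convergence and small test loss for every signal vector, on homophilic and heterophilic graphs, at every iterate in a polynomially long window.
- **Exponentially small test error in low dimension.** For $d\ge n$ the test error is at most $e^{-\Omega(D)}$. When the edge probabilities are constant, dimension of order $\log n$ already suffices for generalization.
- **A sharp role for the earlier threshold.** Above the threshold of [3], the GCN learns the signal and transfers to an independent graph. Below it, the GCN does neither, although it still classifies new nodes of the training graph.

## 2 Related Work

**Role of graph convolution.** The closest work is [3], whose setting we keep. The idea that training a GNN propagates labels is due to earlier work. Yang et al. [5] derive it in the infinite-width kernel regime, including for one-hot inputs, and Shirzad and Sutherland [6] study shared weights as a graph-specific memory. For single-layer linear GCNs, Shi et al. [7] and Duranthon and Zdeborová [8] predict the test error by non-rigorous methods of statistical physics. The formulas of [8] give better-than-chance accuracy even at zero feature signal. Wang and Wang [9] find optimal error exponents in a contextual block model and analyze spectral estimators, ridge regression and GCNs with tuned self-loops. Our result concerns the whole gradient descent trajectory of a finite-width nonlinear GCN from small initialization.

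**Feature learning.** The signal-noise decomposition and the two-stage analysis come from Cao et al. [4], as does the observation that a wrong-class coefficient stops growing once the neuron is inactive. Comparing power-type growth rates goes back to Allen-Zhu and Li [10]. Bounding ratios of loss derivatives across samples appears in [11, 12]. The new ingredients here are the control of memorization along correlated noise vectors, and a test bound that is uniform over all spread-out coefficient vectors. The proofs use no lemma from these papers.

## 3 Problem Setup

### 3.1 Notations

Fix $q>2$, $K\ge1$ and $\Xi_0\in(0,1]$. Positive constants $c,C$ depend only on these and may change between occurrences. We take $n$ sufficiently large, and $o(\cdot)$ is uniform in all other parameters. We write $x=a\pm b$ for $|x-a|\le b$, and $\Delta x^{(t)}=x^{(t+1)}-x^{(t)}$.

### 3.2 Data Model

We use the SNM-SBM model of [3]. Let $v\in\mathbb R^d$ be a unit vector, $\mu=\|\mu\|v$ and $\Pi=I-vv^\top$. We allow $\mu=0$. Node $i\in[n]$ has an independent uniform label $y_i\in\{\pm1\}$ and feature $[y_i\mu,\xi_i]$, with independent noise $\xi_i\sim\mathcal N(0,\sigma_p^2\Pi)$. Given the labels, undirected edges are independent, with probability $p$ within a class and $s$ across classes. Put

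$$D=\frac{n(p+s)}2,\quad \kappa=\frac nD,\quad \Xi=\frac{p-s}{p+s},\quad \theta=\Xi^2,\quad N=\sigma_p^2(d-1),\quad \mathrm{SNR}=\frac{\|\mu\|}{\sigma_p\sqrt d}.$$

### 3.3 Graph Neural Network Model

Let $\mathcal N(i)$ consist of $i$ and its neighbors, and let $D_i=|\mathcal N(i)|$. Write $\tilde y_i$ and $\tilde\xi_i$ for the averages of $y_k$ and $\xi_k$ over $\mathcal N(i)$. With $\sigma(x)=\max(x,0)^q$, the output at node $i$ is

$$f_i=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big[\sigma(\langle w_{j,r},\tilde y_i\mu\rangle)+\sigma(\langle w_{j,r},\tilde\xi_i\rangle)\Big].$$

We call $j$ the class of neuron $(j,r)$. The weights start independently from $\mathcal N(0,\sigma_0^2I)$. They follow gradient descent with step size $\eta$ on $L_{\mathcal S}=\frac1n\sum_i\ell(y_if_i)$, where $\ell(x)=\log(1+e^{-x})$.

As in [3], a test node $\star$ has a new label and new noise, and is joined to the training nodes according to the block model. Its output $f_\star$ is computed from its own neighborhood. Conditionally on the training data and initialization, define

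$$L_{\mathcal D}=\mathbb E_\star\,\ell(y_\star f_\star),\qquad \mathrm{Err}=\mathbb P_\star(y_\star f_\star\le0).$$

Let $L_{\rm fresh}$ be the expected loss at a node of an independent copy of the whole data set, with the same $\mu$.

### 3.4 Weight Decomposition

We decompose the weights along the *aggregated* noise vectors:

$$\gamma_{j,r}^{(t)}=j\,\mathrm{sgn}(\Xi)\langle w_{j,r}^{(t)},\mu\rangle,\qquad \Pi w_{j,r}^{(t)}=\Pi w_{j,r}^{(0)}+\frac nN\sum_{k=1}^n jy_k\,\rho_{j,r,k}^{(t)}\,\tilde\xi_k.\tag{1}$$

The coefficients $\rho$ are specified in Lemma 5.1, so linear independence is not needed. The initial scales and learning speeds of the signal (index 1) and the noise (index 2) are

$$\tau_1=\sigma_0\|\mu\|,\quad \tau_2=\sigma_0\sqrt{N/D},\qquad \lambda_1=\frac{\eta\|\mu\|^2}m,\quad \lambda_2=\frac{\eta N}{nm}.$$

The corresponding time scales are $T_\alpha=\lambda_\alpha^{-1}\tau_\alpha^{2-q}$, with $T_1=\infty$ if $\mu=0$. Set

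$$T_0=(\log n)^q\min(T_1,T_2),\qquad T^*=n^KT_0,\qquad \Gamma=T_2/T_1\asymp n\cdot\mathrm{SNR}^qD^{(q-2)/2}.$$

## 4 Theoretical Results

Define

$$R=\max\big(\|\mu\|,\sqrt{N/D}\big),\quad \tau=\sigma_0R,\quad \delta=\kappa\sqrt{\frac{\log n}{\min(n,d)}},\quad D_{\rm eff}=\frac{\min(n,d)}\kappa.$$

**Assumption 4.1.** For a sufficiently small constant $c_0$:

1. $|\Xi|\ge\Xi_0$ and $\delta\le c_0$.
2. $c_0^{-1}\log n\le m\le n^K$.
3. $n^{-K}\le\tau\le n^{-1}$ and $0<\eta R^2\le(\log n)^{-3}$.

The bound on $\delta$ says that $p+s\gtrsim\sqrt{\log n/n}$ and $d\gtrsim\log n/(p+s)^2$. The first requirement is the density assumed in [3]. The second replaces the condition $d=\tilde\Omega(m^2n^4)$ needed there. When $m$ and $1/\tau$ are polynomial in $n$, the assumption of [3], with suitable hidden constants and logarithms, implies ours. No lower bound on $\|\mu\|$ is imposed.

**Theorem 4.2.** Under Assumption 4.1, with probability at least $1-n^{-K}$, the following hold at every iteration $t\in[CT_0,T^*]$:

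- The training loss satisfies $L_{\mathcal S}\le C(\log n)^{q-1}\tau^{q-2}\,T_0/t$.
- The test loss satisfies $L_{\mathcal D}\le7n^{C\delta}L_{\mathcal S}\le n^{-(q-2)/2}\,T_0/t$.
- The test error satisfies $\mathrm{Err}\le\exp(-cD_{\rm eff})$.

Thus both losses fall below any target $\epsilon\ge n^{-K}$ at every SNR, whereas the main theorem of [3] requires $\Gamma=\tilde\Omega(1)$. The factor $n^{C\delta}$ is bounded once $\delta\le1/\log n$. The next theorem identifies what $\Gamma$ controls.

**Theorem 4.3.** On the same event and at the same iterations:

- **(a)** Suppose $\Gamma\ge(\log n)^{2q}$. Then $\max_r\gamma_{j,r}\ge c$ for both $j$, and $|\langle w_{j,r},\tilde\xi_i\rangle|\le C\tau_2\log n$ for all $j,r,i$. Moreover,
$$L_{\mathcal S}\le\frac{Cm\log n}{\eta\|\mu\|^2t},\qquad \max(L_{\mathcal D},L_{\rm fresh})\le CL_{\mathcal S}.$$
- **(b)** Suppose $\Gamma\le(\log n)^{-2q}$. Then $|\gamma_{j,r}|\le\tau_1\log n$ for all $j,r$. For each $j$, some neuron has $\langle w_{j,r},\tilde\xi_i\rangle\ge c$ at every training node of class $j$. Moreover, $L_{\rm fresh}\ge\log2-o(1)$.

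Part (a) covers the regime of [3], and improves the $\epsilon$-dependent part of its iteration bound from $\tilde O(m^3/(\eta\epsilon\|\mu\|^2))$ to $\tilde O(m/(\eta\epsilon\|\mu\|^2))$. Part (b) shows that Theorem 4.2 is out of reach of any argument that keeps memorization small.

These results change the comparison with MLPs. At $\mu=0$, a predictor that ignores the graph has error $1/2$, while the GCN has error at most $e^{-cD}$ for $d\ge n$. The advantage in admissible SNR is therefore unbounded.

The order $D$ of this exponent is optimal. Let $\mu=0$ and $p,s\le0.9$. Under either label, the test node is isolated with probability at least $(1-\max(p,s))^n\ge e^{-CD}$. Its feature carries no information, so every predictor has error at least $\frac12e^{-CD}$.

## 5 Proof Roadmap

Set $\varepsilon_0=C_0\delta$ and $\beta_\alpha=\tau_\alpha\log n$. The constant $C_1$ of Proposition 5.3 is chosen first. Then $C_0$ is taken large, and finally $c_0$ is taken small. Thus $\varepsilon_0$ lies below any constant we need. Unnamed constants in the proofs do not depend on $C_0$ or $c_0$. We omit neuron and time indices when they are clear.

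### 5.1 Iteration of the coefficients

Let $g_i=-\ell'(y_if_i)\in(0,1)$, $h_i=\mathrm{sgn}(\Xi)y_i\tilde y_i$ and $z_i=\langle w,\tilde\xi_i\rangle$. The signal preactivation at node $i$ equals $jy_ih_i\gamma$. Projecting the gradient step onto $\mu$ and onto the range of $\Pi$ gives the following lemma.

**Lemma 5.1.** Decomposition (1) holds with $\rho_k^{(0)}=0$ and

$$\Delta\gamma=\frac{\lambda_1}n\sum_ig_ih_i\,\sigma'(jy_ih_i\gamma),\qquad \Delta\rho_k=\frac{\lambda_2}n\,g_k\,\sigma'(z_k)\ge0.$$

### 5.2 Aggregated noise encodes the labels

Let $H_{ik}=n\langle\tilde\xi_i,\tilde\xi_k\rangle/N$. This inner product measures the number of common neighbors, which is larger within a class for either sign of $\Xi$.

**Lemma 5.2.** With probability at least $1-n^{-K-1}$, each class has at least $n/3$ nodes, and for all $i,k$,

$$h_i=|\Xi|\pm C\sqrt{\log n/D},\qquad H_{ii}=\kappa(1\pm\varepsilon_0),\qquad H_{ik}=1+\theta y_iy_k+\kappa_i\mathbf 1\{i=k\}\pm\varepsilon_0,$$

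where $\kappa_i=\max(H_{ii}-1-\theta,0)$.

For a neuron of class $j$, define

$$U_\pm=\sum_{k:\,y_k=\pm j}\rho_k,\qquad V=U_++U_-,\qquad S=V+\beta_2,$$

$$a_+=U_+-U_-+\theta V,\qquad a_-=U_+-U_--\theta V.$$

Then (1) and Lemma 5.2 give

$$z_i=z_i^{(0)}+a_{jy_i}+jy_i\kappa_i\rho_i\pm\varepsilon_0V.\tag{2}$$

The term $a_{jy_i}$ is shared by a whole class and acts like a learned signal. The *self term* $jy_i\kappa_i\rho_i$ helps only node $i$.

### 5.3 Optimization analysis

Put

$$G_y=\frac1n\sum_{i:\,y_i=y}g_i,\qquad G=G_++G_-\le1,\qquad \Phi=1+\frac1m\sum_{j,r}\big(S_{j,r}^q+|\gamma_{j,r}|^q\big).$$

The central step shows that memorization stays spread over many nodes.

**Proposition 5.3.** For all $t\le T^*$, all neurons and all $k$,

$$\kappa\rho_k\le9S,\qquad \Phi\le C_1\log n.\tag{3}$$

Moreover, $\sum_{t\le T^*}G^{(t)}\le CT_0$.

**Lemma 5.4.** At some time $t_1\le CT_0$, each class has a neuron with $\gamma\ge c$ (type 1) or $V\ge c$ (type 2). For some type $\alpha$ that occurs, and all $t\in[2t_1,T^*]$,

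$$L_{\mathcal S}\le\frac{C\log n}{\lambda_\alpha t},\qquad\text{and}\qquad \lambda_\alpha^{-1}\le CT_0\beta_\alpha^{q-2}.$$

Both statements hold deterministically on the events of Lemmas 5.2 and A.1.

### 5.4 Test error analysis

Let $E_k=H_{\star k}-1-\theta y_\star y_k$ and $k_0=\lceil\kappa\rceil$. By (3), it suffices to control averages of $k_0$ of these errors. Averaging improves the exponent of the failure probability by a factor $\kappa$. Let $\mathcal T_\varepsilon$ be the event that

$$h_\star=|\Xi|\pm\varepsilon,\qquad \max_{j,r}|\langle w^{(0)}_{j,r},\tilde\xi_\star\rangle|\le\varepsilon,\qquad \max_{I\subset[n],\,|I|=k_0}\ \sum_{k\in I}|E_k|\le\varepsilon k_0.$$

**Lemma 5.5.** For each fixed $\varepsilon\in[\varepsilon_0,1]$, with probability at least $1-2n^{-K-1}$,

$$\mathbb P_\star(\mathcal T_\varepsilon^c)\le\exp(-c\varepsilon^2D_{\rm eff}).$$

On $\mathcal T_\varepsilon$, the test margin is close to the margin of a typical training node. Appendix D deduces both theorems from this.

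## 6 Conclusion and Limitation

On the dense SNM-SBM model, a two-layer GCN generalizes whether it learns the signal or memorizes the noise. The SNR determines which of the two occurs, and hence whether the network transfers to another graph.

**Limitation.** As in [3], the degree must be at least of order $\sqrt{n\log n}$ and the second layer is fixed. We restrict $m$, $1/\tau$ and $t/T_0$ to polynomial size. Theorem 4.3 does not identify the mechanism in a polylogarithmic window around $\Gamma=1$, although Theorem 4.2 holds there.

## Appendix A. Preliminary Lemmas

We use two forms of Bernstein's inequality [13, Section 2.8].

- **(B)** A sum of independent centered variables, each bounded by 2 in absolute value and with total variance at most $\mathsf v$, exceeds $x$ in absolute value with probability at most $2e^{-c\min(x^2/\mathsf v,\,x)}$.
- **(G)** Let $(X_l,Y_l)$, $l\le d-1$, be i.i.d. centered Gaussian pairs with variances $\mathsf v,\mathsf v'$. For $x\le1$, the average of $X_lY_l$ differs from its mean by more than $x\sqrt{\mathsf v\mathsf v'}$ with probability at most $2e^{-cdx^2}$.

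Assumption 4.1 gives

$$D\ge\sqrt n,\qquad d\ge c_0^{-2}\kappa^2\log n,\qquad \beta_1,\beta_2\le\frac{\log n}n\le\sqrt{\frac{\log n}D}\le\delta.$$

### A.1 Graph properties

**Proof of Lemma 5.2.** Each bound below holds for all indices with probability at least $1-n^{-K-2}$, by a union bound.

By (B), the class sizes are $n/2\pm C\sqrt{n\log n}$. Condition on such labels. By (B), each node has $np/2\pm C\sqrt{D\log n}$ neighbors in its own class and $ns/2\pm C\sqrt{D\log n}$ in the other. This gives the estimate of $h_i$, and also $D_i=D(1\pm C\delta)$.

Let $B_{ik}=|\mathcal N(i)\cap\mathcal N(k)|$ and $b=D^2/n\ge\delta^{-2}\log n$. Note that

$$n(p^2+s^2)/2=b(1+\theta),\qquad nps=b(1-\theta).\tag{4}$$

For $i\ne k$, the count $B_{ik}$ is within 2 of a sum of independent Bernoulli variables, one for each other node. By (4), this sum has mean $b(1+\theta y_iy_k\pm C\delta)$. So (B) gives

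$$B_{ik}=b(1+\theta y_iy_k\pm C\delta).$$

Let $\mathcal E_0$ be the event that all bounds so far hold. It depends only on the training labels and graph.

Given the graph, $H_{ik}$ has mean $nB_{ik}/(D_iD_k)$, also for $i=k$. By (G), it deviates from this mean by at most $C\kappa\sqrt{\log n/d}\le C\delta$. This proves the off-diagonal estimate and $H_{ii}=\kappa(1\pm C\delta)$. Finally, $p+s\ge p^2+s^2$ implies $\kappa\ge1+\theta$. Hence $H_{ii}\ge1+\theta-C\delta$, which proves the diagonal case. ∎

### A.2 Initialization

Let $\nu=3/|\Xi|$ and $\nu'=(1+\theta/2)\nu$. For a neuron of class $j$, put

$$Z=\frac1{3n}\sum_{y_i=j}\sigma'\big(z_i^{(0)}/\tau_2-\nu\big)-\frac1n\sum_{y_i=-j}\sigma'\big(z_i^{(0)}/\tau_2-\nu'\big).$$

**Lemma A.1.** Outside a further event of probability $n^{-K-1}$, all neurons and nodes satisfy

$$|\gamma^{(0)}|\le C\tau_1\sqrt{\log n},\qquad |z_i^{(0)}|\le C\tau_2\sqrt{\log n},$$

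$$\|w^{(0)}\|\le2\sigma_0\sqrt d,\qquad \|\xi_i\|^2\le2N,\qquad |\langle w^{(0)},\xi_i\rangle|\le1.$$

Moreover, each class has a neuron with $\gamma^{(0)}\ge\tau_1$ and a neuron with $Z\ge c$.

**Proof.** The upper bounds follow from Gaussian tails and (G). For the last one, use $\sigma_0^2N=D\tau_2^2\le1/n$.

Given the data, the neurons are independent. Since $m\ge c_0^{-1}\log n$, it suffices that each of the two remaining properties has probability at least $c$ for one neuron. This is clear for $\gamma^{(0)}\ge\tau_1$.

For $Z$, let $\phi$ be the standard normal density and set $\psi(x)=\int_0^\infty\sigma'(u)\phi(u+x)\,du$. Since $\nu'^2-\nu^2\ge9$, we have $\psi(\nu')\le e^{-9/2}\psi(\nu)$. The variables $z_i^{(0)}/\tau_2$ are centered Gaussians of variance $H_{ii}/\kappa=1\pm\varepsilon_0$. Therefore

$$\mathbb EZ\ge\tfrac19\psi(\nu)-\tfrac23\psi(\nu')-C\varepsilon_0\ge c,\qquad \mathbb EZ^2\le C.$$

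By Cauchy–Schwarz, $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)\ge c$. ∎

## Appendix B. General Lemmas for the Coefficients

We prove (3) by induction. It holds at time 0. Throughout this appendix and Appendix C.1, assume that it holds up to some time $t\le T^*$. Statements refer to times at most $t$ unless indicated otherwise. Until the induction is closed, $c$ and $C$ do not depend on $C_1$.

Let $\lambda=\eta R^2/m=\max(\lambda_1,\kappa\lambda_2)$. By (2) and (3), $|z_i|\le CS$. Also $|\Xi|/2\le h_i\le1$. Lemma 5.1 then gives

$$0\le\Delta U_\pm\le C\lambda_2G_{\pm j}S^{q-1},\qquad \Delta\gamma\asymp\lambda_1G_{j\,\mathrm{sgn}\gamma}|\gamma|^{q-1},\tag{5}$$

with $\Delta\gamma=0$ if $\gamma=0$. Since $\lambda(S^{q-2}+|\gamma|^{q-2})\le2\lambda m\Phi=o(1)$, it follows that

$$\kappa\Delta V\le o(1)S,\qquad 0\le\Delta\gamma\le o(1)|\gamma|.\tag{6}$$

In particular, $\gamma$ keeps its sign, and a negative $\gamma$ stays in $[\gamma^{(0)},0]$.

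**Lemma B.1 (a large neuron is active on its whole class).** Up to time $t+1$, if $V\ge\beta_2$, then $a_+\ge\theta V$ and $z_i\ge\theta V$ whenever $y_i=j$. Consequently, up to time $t$,

$$V\ge\beta_2\quad\Longrightarrow\quad\Delta V\ge c\lambda_2G_jS^{q-1}.\tag{7}$$

**Proof.** Let $\zeta=\max_i|z_i^{(0)}|=o(\beta_2)$, and let

$$Q=a_-+\varepsilon_0V=(1-\theta+\varepsilon_0)U_+-(1+\theta-\varepsilon_0)U_-.$$

If $Q\le-\zeta$, then (2) gives $z_i\le0$ for all $y_i=-j$. In that case $U_-$ does not change, so $Q$ does not decrease. Otherwise $Q$ decreases by at most $2\Delta V\le o(1)S$. As $Q^{(0)}=0$ and $S$ is nondecreasing, $Q\ge-o(1)S$ up to time $t+1$.

Now $a_+=Q+(2\theta-\varepsilon_0)V$, and $z_i\ge a_+-\varepsilon_0V-\zeta$ for $y_i=j$. When $V\ge\beta_2$ we have $S\le2V$, so both are at least $\theta V$. Lemma 5.1 gives (7). ∎

**Lemma B.2 (growth and accumulated loss derivatives).** Consider a neuron of class $j$.

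1. If $\gamma^{(t_0)}>0$, then $\sum_{t'=t_0}^tG_j^{(t')}\le C\lambda_1^{-1}(\gamma^{(t_0)})^{2-q}$. If $V^{(t_0)}\ge\beta_2$, the same sum is at most $C\lambda_2^{-1}(V^{(t_0)})^{2-q}$.
2. If $|\gamma^{(t_0)}|>\beta_1$ (case $\alpha=1$) or $V^{(t_0)}\ge\beta_2$ (case $\alpha=2$), then
$$\sum_{t'<t_0}G^{(t')}\ge c\lambda_\alpha^{-1}\beta_\alpha^{2-q}=cT_\alpha(\log n)^{2-q}.$$

**Proof.** Write $x=\gamma$ for $\alpha=1$ and $x=V$ for $\alpha=2$. In part 1, (5)–(7) give $c\lambda_\alpha G_jx^{q-1}\le\Delta x\le x$. Thus

$$\lambda_\alpha G_j\le C\int_x^{x+\Delta x}u^{1-q}\,du.$$

Sum over time and use $q>2$.

In part 2, $x$ must gain at least $\beta_\alpha/2$ to reach the stated level. By (5), each step before it first does so gains at most $C\lambda_\alpha G\beta_\alpha^{q-1}$. ∎

Define the *class margin*

$$M_y=\frac1m\sum_{j,r}jy\big[\sigma(a_{jy})+\sigma(jy|\Xi|\gamma)\big],$$

where $a_{jy}$ and $\gamma$ belong to neuron $(j,r)$.

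**Lemma B.3 (margins within a class).** Every node satisfies $y_if_i\ge M_{y_i}-C\varepsilon_0\Phi$. At least $n/6$ nodes of each class satisfy $y_if_i\le M_{y_i}+C\varepsilon_0\Phi$. Consequently,

$$g_i\le n^{1/4}G_{y_i},\qquad G_y\le ne^{-M_y}.\tag{8}$$

**Proof.** Delete the self terms in (2). Each noise preactivation is then within $\varepsilon_0(1+V)$ of $a_{jy_i}$. Each signal preactivation is within $\varepsilon_0|\gamma|$ of $jy_i|\Xi|\gamma$. By the mean value theorem, the resulting margin is $M_{y_i}\pm C\varepsilon_0\Phi$.

A self term has sign $jy_i$, so restoring the self terms can only raise the margin. The increase is at most $\frac Cm\sum_{j,r}S^{q-1}\kappa\rho_i$. These increases sum over $i$ to at most $C\kappa\Phi$. Hence at most $C\kappa/\varepsilon_0\le n/6$ of them exceed $\varepsilon_0\Phi$. This proves both margin bounds.

The function $\log|\ell'|$ is decreasing and 1-Lipschitz, and $|\ell'(x)|\le e^{-x}$. Therefore $g_i\le6e^{C\varepsilon_0\Phi}G_{y_i}$ and $G_y\le e^{-M_y+C\varepsilon_0\Phi}$. Since $\Phi\le C_1\log n$ and $\varepsilon_0$ is small, (8) follows. ∎

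## Appendix C. Two Stage Dynamics Analysis

### C.1 First stage: leaving the initialization

**Lemma C.1.** We have $\sum_{t'\le t}G^{(t')}\le CT_0$.

**Proof.** Fix a class $j$. If $T_1\le T_2(\log n)^q$, apply Lemma B.2(1) to a neuron with $\gamma^{(0)}\ge\tau_1$. This gives $\sum G_j\le CT_1\le CT_0$.

Suppose instead that $T_1>T_2(\log n)^q$. Since $G\le1$, Lemma B.2(2) shows that all $|\gamma|\le\beta_1$ up to time $\min(t,T')$, where $T'=\lfloor cT_2\log^2n\rfloor$. Let $t_0$ be the minimum of $t+1$, $T'$, and the first time a neuron of class $j$ has $V\ge\beta_2$. Before $t_0$, all neurons of class $j$ have preactivations $o(1)$. Hence $y_if_i\le o(1)$ and $g_i\ge1/3$ whenever $y_i=j$.

Take a neuron of class $j$ with $Z\ge c$, and let $X=U_+-U_-$. Since $V\ge|X|$ and $\varepsilon_0\le\theta/2$, (2) gives

$$z_i\ge z_i^{(0)}+X+\tfrac\theta2|X|\quad(y_i=j),\qquad z_i\le z_i^{(0)}+X-\tfrac\theta2|X|\quad(y_i=-j).$$

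If $X\ge-\nu'\tau_2$, the first bound is at least $z_i^{(0)}-\nu\tau_2$. If $X\le-\nu\tau_2$, the second is at most $z_i^{(0)}-\nu'\tau_2$. So before $t_0$,

$$X\in[-\nu'\tau_2,-\nu\tau_2]\quad\Longrightarrow\quad\Delta X\ge\lambda_2\tau_2^{q-1}Z>0.$$

Also $X^{(0)}=0$ and $|\Delta X|\le C\lambda_2\beta_2^{q-1}=o(\tau_2)$. Thus $X$ cannot cross this interval downward, and $X\ge-\nu'\tau_2$ before $t_0$. The first bound now gives $\Delta U_+\ge c\lambda_2\tau_2^{q-1}$ at each of these steps.

Since $V^{(t_0-1)}<\beta_2$, we obtain $t_0\le1+CT_2\log n<T'$. If $t_0=t+1$, then $\sum G_j\le t_0$. Otherwise some neuron of class $j$ has $V^{(t_0)}\ge\beta_2$, and Lemma B.2(1) gives $\sum G_j\le t_0+CT_2$. Both bounds are at most $CT_0$. ∎

### C.2 Closing the induction

**Proof of Proposition 5.3.** Assume $t+1\le T^*$. We verify (3) at time $t+1$.

*Coefficients with $y_k=-j$.* If $\rho_k$ does not change, its bound persists because $S$ is nondecreasing. Otherwise $z_k^{(t)}>0$. Then (2) and $a_-\le V$ give $\kappa_k\rho_k\le2S$ at time $t$. Since $\kappa\le2\kappa_k+4$ and $\rho_k\le V$, we get $\kappa\rho_k\le8S$. By (6), the step adds at most $o(1)S$.

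*Coefficients with $y_k=j$.* Lemma 5.1 and (8) give

$$\kappa\rho_k^{(t+1)}\le\frac{Cn^{1/4}}D\sum_{t'\le t}\lambda_2G_j^{(t')}(S^{(t')})^{q-1}.$$

By (7), the times with $V\ge\beta_2$ contribute at most $CV^{(t+1)}$ to the sum. By Lemma C.1, the other times contribute at most

$$C\lambda_2\beta_2^{q-1}T_0\le C\beta_2(\log n)^{2q-2}.$$

As $D\ge\sqrt n$, we conclude that $\kappa\rho_k^{(t+1)}\le S^{(t+1)}$.

*The bound on $\Phi$.* For a neuron of class $y$, the term $\sigma(a_+)$ of $M_y$ can rise only through $\Delta U_+$. For a neuron of class $-y$, the term $-\sigma(a_-)$ can rise only through $\Delta U_-$. A signal term of $M_y$ is nonzero only if $j\,\mathrm{sgn}\gamma=y$. In all three cases, the increment in (5) carries the factor $G_y$. Hence

$$\Delta M_y\le\frac{C\lambda G_y}m\sum_{j,r}\big(S^{2q-2}+|\gamma|^{2q-2}\big)\le C\eta R^2\Phi^2G_y\le\bar\eta G_y,$$

where $\bar\eta=\eta R^2\log^3n\le1$. The middle step bounds the sum by $(m\Phi)^{2-2/q}\le(m\Phi)^2$.

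By (8), $e^{M_y}$ therefore rises by at most $2n\bar\eta$ per step. Considering the two possible values of $R$ gives $\lambda\min(T_1,T_2)\le\kappa\tau^{2-q}$. Assumption 4.1 then yields $\bar\eta T^*\le n^C$, and so $M_y^{(t+1)}\le C\log n$.

On the other hand,

$$M_++M_-=\frac1m\sum_{j,r}\big[\sigma(a_+)-\sigma(a_-)+\sigma(|\Xi|\gamma)-\sigma(-|\Xi|\gamma)\big].$$

Here $a_+-a_-=2\theta V\ge0$. If $V\ge\beta_2$, Lemma B.1 gives

$$\sigma(a_+)-\sigma(a_-)\ge\big(a_+-\max(a_-,0)\big)^q\ge(\theta V)^q.$$

Both $\beta_2$ and every negative $\gamma$ are $o(1)$. Thus $M_++M_-\ge c\Phi-C$ at time $t+1$.

It follows that $\Phi^{(t+1)}\le C\log n$ with $C$ independent of $C_1$. Choosing $C_1$ at least this large closes the induction. The last assertion of the proposition is Lemma C.1. ∎

### C.3 Second stage: convergence

**Proof of Lemma 5.4.** We first show that the loss is nonincreasing. Both aggregated patches have squared norm at most $2R^2$. On the segment between consecutive iterates, the preactivations of a neuron are at most $C(S+|\gamma|)$ in absolute value. On that segment, therefore,

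$$\|\nabla f_i\|^2\le CR^2\Phi^2,\qquad \|\nabla^2f_i\|_{\rm op}\le CR^2\Phi.$$

Since $|\ell'|,\ell''\le1$, we get $\|\nabla^2L_{\mathcal S}\|_{\rm op}\le CR^2\log^2n\le1/\eta$. By Taylor's theorem, $L_{\mathcal S}$ does not increase up to time $T^*$.

By Proposition 5.3, $G^{(t_1)}<1/9$ for some $1\le t_1\le CT_0$. Each class then contains a node with $g_i<1/3$, that is, with margin above $\log2$. So some neuron of that class has $\gamma\ge c$ or $V\ge c$.

Among the types that occur, let $\alpha$ be one with the smallest $\lambda_\alpha$. Lemma B.2(1) gives $\sum_{t_1\le t'\le T^*}G^{(t')}\le C/\lambda_\alpha$. Lemma B.2(2) and Proposition 5.3 give $\lambda_\alpha^{-1}\le CT_0\beta_\alpha^{q-2}$.

Finally, $\ell(x)\le2(1+|x|)|\ell'(x)|$ and $|f_i|\le C\Phi$, so $L_{\mathcal S}\le CG\log n$. For $t\ge2t_1$, monotonicity gives

$$L_{\mathcal S}^{(t)}\le\frac2t\sum_{t'=t_1}^tL_{\mathcal S}^{(t')}\le\frac{C\log n}{\lambda_\alpha t}.\qquad∎$$

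## Appendix D. Population Loss

### D.1 Concentration at the test node

**Proof of Lemma 5.5.** We first bound $\mathbb P(\mathcal E_0\cap\mathcal T_\varepsilon^c)$ over all the randomness. Since $C_0$ is large, we may divide $\varepsilon$ by a constant. It thus suffices to treat small $\varepsilon$ and to obtain the defining bounds with $C\varepsilon$ in place of $\varepsilon$.

*The neighborhood.* Condition on all labels, with class sizes as in $\mathcal E_0$. Let $J\subset[n]$ be the set of neighbors of $\star$. By (B), except with probability $4e^{-c\varepsilon^2D}$, the set $J$ contains $np/2\pm\varepsilon D$ nodes of class $y_\star$ and $ns/2\pm\varepsilon D$ others. Then $D_\star=D(1\pm C\varepsilon)$ and $h_\star=|\Xi|\pm C\varepsilon$.

*The training edges.* Condition on such a $J$. The training edges remain independent. By (4), $B_{\star k}=|J\cap\mathcal N(k)|$ has mean $b(1+\theta y_\star y_k\pm C\varepsilon)$.

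Fix $I$ with $|I|=k_0$ and signs $u\in\{\pm1\}^I$. Up to a constant, $\sum_{k\in I}u_kB_{\star k}$ is a linear combination of at most $2Dk_0$ edge indicators, with coefficients in $[-2,2]$. Its variance is at most $16k_0b$. Since $k_0b\ge D$, (B) shows that it is within $\varepsilon k_0b$ of its mean, except with probability $2e^{-c\varepsilon^2D}$. If $\mathcal E_0$ also holds, the degree bounds give

$$\Big|\sum_{k\in I}u_k\Big(\frac{nB_{\star k}}{D_\star D_k}-1-\theta y_\star y_k\Big)\Big|\le C\varepsilon k_0.$$

Here we also used $\sum_{k\in I}B_{\star k}\le Ck_0b$, which is the case of all positive signs.

*The noise.* Condition on the whole graph, and assume $\mathcal E_0$. The mean of $H_{\star k}$ is $nB_{\star k}/(D_\star D_k)$. In an orthonormal basis of the range of $\Pi$, the coordinates of $\tilde\xi_\star/\sigma_p$ have variance $1/D_\star$. Those of $\sum_{k\in I}u_k\tilde\xi_k/\sigma_p$ have variance at most

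$$\sum_{k,l\in I}\frac{B_{kl}}{D_kD_l}\le C\Big(\frac{k_0}D+\frac{k_0^2}n\Big)\le\frac{Ck_0^2}n.$$

Apply (G) with $x=\varepsilon/\sqrt\kappa$. Then $\sum_{k\in I}u_kH_{\star k}$ is within $C\varepsilon k_0$ of its mean, except with probability $2e^{-c\varepsilon^2d/\kappa}$. A union bound over the at most $(2n)^{k_0}$ pairs $(I,u)$ gives the third condition of $\mathcal T_\varepsilon$.

*The initialization.* Except with probability $2e^{-cd}$, we have $\|\tilde\xi_\star\|^2\le4N/D$. Each $\langle w^{(0)},\tilde\xi_\star\rangle$ is then conditionally Gaussian with variance at most $4/n^2$. So the second condition fails with probability at most $4me^{-\varepsilon^2n^2/8}$.

Since $\varepsilon^2D_{\rm eff}\ge cC_0^2\kappa\log n$, the union bound factors are absorbed, and

$$\mathbb P(\mathcal E_0\cap\mathcal T_\varepsilon^c)\le e^{-2c\varepsilon^2D_{\rm eff}}$$

for some $c>0$. By Markov's inequality, the probability that $\mathcal E_0$ holds while $\mathbb P_\star(\mathcal T_\varepsilon^c)>e^{-c\varepsilon^2D_{\rm eff}}$ is at most $e^{-c\varepsilon^2D_{\rm eff}}\le n^{-K-1}$. ∎

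### D.2 Proof of Theorem 4.2

Work on the events of Lemmas 5.2 and A.1, and of Lemma 5.5 for both $\varepsilon_0$ and a small constant $\varepsilon_1\ge\varepsilon_0$. Together they have probability at least $1-n^{-K}$. The training loss bound is Lemma 5.4, since $\beta_\alpha\le\tau\log n$.

*The test margin.* On $\mathcal T_\varepsilon$, let $I$ index the $k_0$ largest values of $|E_k|$. All other values are at most $\varepsilon$. By (3), every neuron satisfies

$$\sum_k|E_k|\rho_k\le\varepsilon k_0\frac{9S}\kappa+\varepsilon V\le19\varepsilon S.$$

Thus $\langle w,\tilde\xi_\star\rangle=a_{jy_\star}\pm\varepsilon(1+19S)$, and the mean value theorem gives $y_\star f_\star=M_{y_\star}\pm C\varepsilon\Phi$.

Lemma B.3 gives $L_{\mathcal S}\ge\frac16\ell(M_y+C\varepsilon_0\Phi)$ for both $y$. As $\log\ell$ is decreasing and 1-Lipschitz,

$$\ell(y_\star f_\star)\le6n^{C\varepsilon}L_{\mathcal S}\qquad\text{on }\mathcal T_\varepsilon.\tag{9}$$

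*The test error.* For $t\ge CT_0$ we have $L_{\mathcal S}\le n^{-(q-2)/2}$. Choose $\varepsilon_1$ so small that the right side of (9) is below $\log2$. The test node is then classified correctly on $\mathcal T_{\varepsilon_1}$, and Lemma 5.5 gives $\mathrm{Err}\le e^{-cD_{\rm eff}}$.

*The test loss.* From (1), Lemma A.1 and $\|\tilde\xi_k\|^2\le2N/D$, we have

$$|\langle w,\xi_l\rangle|\le1+2nV\quad(l\in[n]),\qquad \sigma_p\|\Pi w\|\le C\sqrt D\Big(\tau_2+\frac{\kappa V}{\sqrt d}\Big)\le C\sqrt D\,S.\tag{10}$$

The test noise preactivation is an average of some of the numbers $\langle w,\xi_l\rangle$ and of $\langle w,\xi_\star\rangle\sim\mathcal N(0,\sigma_p^2\|\Pi w\|^2)$. Since $\ell(x)\le1+|x|$, Minkowski's inequality gives

$$\big(\mathbb E_\star\ell(y_\star f_\star)^2\big)^{1/2}\le Cn^q\Phi.\tag{11}$$

By Cauchy–Schwarz and Lemma 5.5, the event $\mathcal T_{\varepsilon_0}^c$ contributes at most $Cn^{q-cC_0^2}\Phi$ to $L_{\mathcal D}$. Meanwhile, $|f_i|\le C\Phi$ implies $L_{\mathcal S}\ge n^{-C}$. For large $C_0$, this contribution is therefore at most $L_{\mathcal S}$.

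Together with (9), we obtain $L_{\mathcal D}\le7n^{CC_0\delta}L_{\mathcal S}$. The remaining inequality follows from the training loss bound, $\tau\le1/n$, and the smallness of $c_0$. ∎

### D.3 Proof of Theorem 4.3

**(a)** Here $T_0\le T_2(\log n)^{-q}$. By Lemma B.2(2) and Proposition 5.3, no neuron reaches $V\ge\beta_2$ by time $T^*$. Hence $|z_i|\le C\beta_2$, and only type 1 occurs in Lemma 5.4. Since $\gamma$ is nondecreasing, this proves the claims on the weights and on $L_{\mathcal S}$.

At a node with label $y$ and $h>0$, the signal contributes $h^qP_y$ to the margin, where

$$P_y=\frac1m\sum_{j,r}jy\,\sigma(jy\gamma),\qquad |P_y|\le\Phi.$$

Every training node has $h=|\Xi|\pm1/\log n$. By (B), so does a test node or a fresh node, except with probability $Ce^{-cD/\log^2n}$.

The noise preactivations are $O(1)$ at the training nodes, and at the test node on $\mathcal T_{\varepsilon_0}$. At a fresh node they are conditionally Gaussian, with standard deviation at most $C\sqrt D\beta_2\le C\log n/\sqrt n$ by (10). So they are all at most 1, except with probability $4me^{-cn/\log^2n}$.

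Outside these exceptional events, the new node's margin is within $O(1)$ of the margin of every training node of its class. Its loss is then at most $CL_{\mathcal S}$. Bound (11) also holds for a fresh node, so the exceptional events contribute $O(L_{\mathcal S})$, as in Appendix D.2.

**(b)** If $\mu=0$, then $\gamma\equiv0$. Otherwise $T_0\le T_1(\log n)^{-q}$, and Lemma B.2(2) with Proposition 5.3 gives $|\gamma|\le\beta_1$ up to time $T^*$. So only type 2 occurs in Lemma 5.4. Since $V$ is nondecreasing, Lemma B.1 gives the claim on the noise preactivations.

At a fresh node, the signal patch contributes at most $2\beta_1^q=o(1)$ to the output. Given the fresh graph and labels, the aggregated noise is a centered Gaussian whose covariance depends only on the node's degree. Flipping all labels preserves the law of the graph, so the degree is independent of the node's label. The noise part of the output is therefore independent of the label. Since $\ell$ is 1-Lipschitz and $\ell(x)+\ell(-x)\ge2\log2$, we conclude that $L_{\rm fresh}\ge\log2-o(1)$. ∎
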